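\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[breakable]{tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtcolorbox{setup}[1]{breakable,colframe=gray!50,colback=gray!10,coltitle=black,title=\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cW}{\mathcal{W}}

\title{The Price of Dimension in Strongly Convex\\ Stochastic Optimization over the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Euclidean space, $T$ stochastic gradients of norm at most $G$ suffice to minimize a $\lambda$-strongly convex function to accuracy $O(G^2/(\lambda T))$, whatever the dimension $d$. When strong convexity is measured in $\ell_1$ and gradients in $\ell_\infty$, the guarantee of mirror descent is larger by a factor $\log d$.

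We show that almost all of this factor, but not all of it, is necessary. On the probability simplex, for large $d$ and $T$, every algorithm that uses a bounded stochastic gradient oracle loses a factor $\Omega(\log d/\log\log d)$. This assumes $G\ge C\lambda\log d$, which up to the constant is needed for any instance to exist. Conversely, on every compact convex domain there is a non-explicit algorithm that loses only $O(\log d/\sqrt{\log\log d})$ in expectation. Both bounds apply to the objective value and to the squared distance from the minimizer. The lower bound hides one flat direction among decoys at many scales and follows the search for it with a ladder of stopping times.
\end{abstract}

\section{Introduction}
A main attraction of stochastic gradient descent (SGD) is that its guarantees do not mention the dimension. Chou, Sandhu, Wang and Yu~\cite{CSWY20} take one such guarantee as the running example of their stopping time framework. For a $\lambda$-strongly convex objective and gradients bounded by $G$, the squared distance from the $T$-th iterate to the minimizer is $O(G^2\log(1/\delta)/(\lambda^2T))$ with probability $1-\delta$. Their setup is phrased for a convex domain with a norm, while their algorithm and proof use an inner product.

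How much of the guarantee survives in another norm, if any algorithm is allowed? We study the most common non-Euclidean case, the simplex with the $\ell_1$ norm. A small puzzle shows why the question is delicate.

\subsection{A warm-up puzzle about known curvature}\label{sec:puzzle}
Let $F(w)=\Psi(w)+\langle b,w\rangle$ on the simplex, where $\Psi$ is known and $\lambda$-strongly convex in $\ell_1$. We observe $T$ independent noisy copies of $b$, with centered noise bounded by $G$ in $\ell_\infty$, and minimize $F$ with $b$ replaced by their average. How large is the expected optimality gap?

The average may be off by $G\sqrt{\log d/T}$ in $\ell_\infty$, which suggests the answer $G^2\log d/(\lambda T)$. In fact the gap is at most $G^2/(\lambda T)$ in every dimension (see Appendix~\ref{app:puzzle}). So the usual route to a lower bound, which adds unknown linear terms to a fixed function, cannot produce any dependence on $d$. A hard family has to hide its \emph{curvature}.

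\subsection{The problem and the main results}

\begin{setup}{Strongly convex stochastic optimization in $\ell_1$}
Let $\cW\subset\R^d$ be compact and convex. A \emph{$(G,\lambda)$-instance} on $\cW$ consists of a function $F$ that is $\lambda$-strongly convex with respect to $\|\cdot\|_1$, together with an oracle. Given $w\in\cW$, the oracle draws a fresh vector $\hat g$ with $\|\hat g\|_\infty\le G$ whose mean is a subgradient of $F$ at $w$.

An algorithm knows $\cW,G,\lambda,T$ and may be randomized. It makes $T$ adaptive queries in $\cW$ and outputs $\hat w\in\cW$. We write $w^*$ for the minimizer and $X_T=\|\hat w-w^*\|_1^2$. Note that $F(\hat w)-F(w^*)\ge\lambda X_T/2$.
\end{setup}

Restarted mirror descent gives $\E[F(\hat w)-F(w^*)]=O(G^2\log d/(\lambda T))$~\cite{JN14}. Our first result shows that this is close to the limit already on the simplex $\Delta_d=\{w\ge0:\sum_iw_i=1\}$.

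\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $G\ge5000\lambda\log d$ and $T\ge1$. For every algorithm there is a $(G,\lambda)$-instance on $\Delta_d$ such that
\[
\Pr\left[X_T\ge c\min\left\{1,\ \frac{G^2}{\lambda^2T}\cdot\frac{\log d}{\log\log d}\right\}\right]\ge\frac14 .
\]
\end{theorem}

The condition on $G$ is necessary up to its constant: no instance exists on $\Delta_d$ unless $G\ge\lambda\lfloor\log_2d\rfloor/16$ (see Section~\ref{sec:spread}). As the bound holds with constant probability at each horizon, it rules out a dimension-free $\ell_1$ version of both the last iterate and the strong uniform guarantee of~\cite{CSWY20}.

One might suspect that the $\log\log d$ is an artifact and that the truth is $\log d$. Our second result refutes this.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $d\ge16$, compact convex $\cW\subset\R^d$, $G,\lambda>0$ and $T\ge1$, there is a randomized algorithm such that, on every $(G,\lambda)$-instance on $\cW$,
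\[
\frac\lambda2\E[X_T]\le\E[F(\hat w)-F(w^*)]\le C\,\frac{G^2}{\lambda T}\cdot\frac{\log d}{\sqrt{\log\log d}} .
\]
\end{theorem}

The price of dimension is therefore $(\log d)^{1-o(1)}$ and also $o(\log d)$. A factor $\sqrt{\log\log d}$ between the two theorems remains open. The algorithm of Theorem~\ref{thm:upper} comes from a minimax argument, and we claim nothing about its running time.

\subsection{Hiding curvature with decoys and stopping times}
Here is the intuition for the lower bound. Strong convexity in $\ell_1$ forces the objective to penalize concentration, as entropy does. Suppose one hidden coordinate is exempt from the penalty. A query that gives it $e^u$ times its uniform share of mass sees a signal of size about $u$ there. Evidence then lets the algorithm concentrate, concentration strengthens the signal, and the coordinate is found quickly.

We break this feedback with decoys. A fraction $B^{-j}$ of the coordinates imitate the hidden one until they receive roughly $B^j$ times their share. The algorithm must eliminate the decoys one scale after another, and its limited mass keeps the signal against the current scale at $O(\log B)$. One stopping time per scale makes this precise.

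The upper bound exploits the other side of the same picture. An algorithm that learns at many scales visits many points with nearly disjoint supports. By strong convexity, such points cannot all be nearly optimal, so the gradients there are more informative than the usual analysis assumes.

\subsection{Related work}
The Euclidean rate $1/T$ was obtained in~\cite{HK14,RSS12,JN14}. Time-uniform versions appear in~\cite{RSS12,CSWY20,PRS25}, and Chen, Feng and Wang~\cite{CFW25} show that their $\log\log t$ term is necessary for sub-Gaussian oracles.

The closest work is that of Juditsky and Nesterov~\cite{JN14}, who prove the $\log d$ upper bound and a Euclidean lower bound. Agarwal et al.~\cite{ABRW12} give lower bounds for non-Euclidean gradient constraints, with strong convexity measured in $\ell_2$. Without strong convexity, the role of geometry is studied in~\cite{NY83,SST11} and recently in~\cite{BGMM26}. Online games in Banach spaces are treated in~\cite{ST10}. For the class considered here, we know of no earlier lower bound that grows with $d$, and of no upper bound with an $o(\log d)$ factor.

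We borrow several standard ideas. Change of measure at a stopping time is a basic tool for bandit lower bounds~\cite{KCG16}, and our search problem resembles distilled sensing~\cite{HCN11}. Minimax duality is used as in~\cite{AABR09}. The link between strong convexity and martingales goes back to Pisier~\cite{Pis75}. Lemma~\ref{lem:variation} refines the entropy bound on martingale variation~\cite{Ney13} by a splitting in the spirit of Kadec and Pe\l czy\'nski~\cite{KP62}. The puzzle is solved by the stability argument of~\cite{BE02,SSSS09}.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} lists the facts we use. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. These two sections are independent and have separate notation.

\section{Preliminaries}\label{sec:prelim}
\paragraph{Notations.} Logarithms are natural unless a base is shown, and $[n]=\{1,\dots,n\}$. Subgradients are taken relative to $\cW$. We make no attempt to optimize constants.

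\paragraph{Strong convexity.} A function $F$ is $\lambda$-strongly convex with respect to $\|\cdot\|$ if $t\mapsto F(w+th)-\lambda t^2\|h\|^2/2$ is convex along every segment of its domain. For $1<s\le2$, the function $\frac12\|\cdot\|_s^2$ is $(s-1)$-strongly convex with respect to $\|\cdot\|_s$~\cite{BCL94}. The objective of a $(G,\lambda)$-instance is $G$-Lipschitz in $\ell_1$, and
\begin{equation}\label{eq:trivial}
F(w)-F(w^*)\le G\|w-w^*\|_1-\frac\lambda2\|w-w^*\|_1^2\le\frac{G^2}{2\lambda}.
\end{equation}

\paragraph{Relative entropy.} We use the chain rule, Pinsker's inequality and two further standard facts.
\begin{enumerate}
\item[(K1)] If $P(E)\ge\alpha$ and $Q(E)\le\beta<1$, then $\mathrm{KL}(P\|Q)\ge\alpha\log(1/\beta)-\log2$.
\item[(K2)] The relative entropy between random signs with means $\alpha,\beta\in[0,\frac12]$ is at most their $\chi^2$ divergence, which is $(\alpha-\beta)^2/(1-\beta^2)\le\frac43(\alpha-\beta)^2$.
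\end{enumerate}

\section{The Lower Bound}\label{sec:lower}
Throughout this section $d$ is sufficiently large. Put
\[
k=d-2,\qquad B=(\log k)^2,\qquad\ell=\log B,\qquad n=\Big\lfloor\frac{\log k}{4\ell}\Big\rfloor,\qquad m=n+4 .
\]
Then $n=\Theta(\log d/\log\log d)$ and $B^m\le\sqrt k$. Define a scale $r>0$, a noise level $\Gamma$ and a rescaled horizon $\theta$ by
\begin{equation}\label{eq:params}
r^2=\min\Big\{\frac1{4\ell},\ \frac{nG^2}{1200^2\cdot10^5\,\ell\lambda^2T}\Big\},\qquad
\Gamma=\frac{G}{1200\lambda r},\qquad\theta=\frac T{\Gamma^2}.
\end{equation}
These choices give $\theta\le n/(10^5\ell)$ and $\Gamma\ge4\log d$.

\paragraph{Section structure.} Step 1 builds objectives whose minimizers reveal whether a flat direction exists. Step 2 defines the oracle and the decoys. Step 3 shows that the flat direction receives little mass, and Step 4 concludes that it cannot be detected.

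\subsection{Step 1: The objectives}
Write a point of $\Delta_d$ as $(x,z,1-M-z)$, where $x\in\R_{\ge0}^k$ and $M=\sum_ix_i$. Let $q=x/M$, and let $q$ be uniform if $M=0$. For weights $\mu\in(0,1]^k$, define
\[
H_\mu(x)=\sum_{i=1}^k(x_i+M\mu_i)\log\frac{x_i+M\mu_i}{M\mu_i},\qquad H_\mu(0)=0 .
\]
This function is nonnegative, continuous and positively homogeneous. It is convex because $u\log(u/v)$ is jointly convex. With $s=1+1/\log k$, set
\begin{equation}\label{eq:f}
f_\mu(x,z)=rH_\mu(x)+\ell M(M-r)+(z-\sqrt\ell M)^2+(\log k)\big(\|x\|_s^2-4r^2\big)_+ .
\end{equation}
Only the first term depends on $\mu$. We call $\mu$ \emph{null} if $\sum_i\mu_i\le1/B$. We call it \emph{planted} if one entry equals $1$ and the others sum to at most $1/B$.

\begin{lemma}\label{lem:objective}
If $\mu$ is null or planted, then $f_\mu$ is $\frac1{288}$-strongly convex on $\Delta_d$ with respect to $\|\cdot\|_1$. Its minimizer has $z=0$ if $\mu$ is null, and $z\ge\sqrt\ell\,r/8$ if $\mu$ is planted.
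\end{lemma}

\begin{proof}
Consider a segment along which $(x,z)$ moves in direction $(h,\zeta)$, and let $\eta=\sum_ih_i$. The squared $\ell_1$ norm of the full direction $(h,\zeta,-\eta-\zeta)$ is at most $8(\|h\|_1^2+\zeta^2)$. So it suffices to show that $f_\mu$ has curvature at least $(\|h\|_1^2+\zeta^2)/36$ near each interior point of the segment.

All four terms of~\eqref{eq:f} are convex. The two middle terms have second derivative
\[
2\ell\eta^2+2(\zeta-\sqrt\ell\eta)^2\ge\eta^2+\zeta^2/2 .
\]
If $M=0$ at an interior point, then $h=0$ and this is enough.

Suppose $0<M<6r$. The second derivative of $u\log(u/v)$ in direction $(u',v')$ is $(u'-uv'/v)^2/u$. By Cauchy--Schwarz and $\sum_i\mu_i\le2$, the first term of~\eqref{eq:f} thus has second derivative
\[
r\sum_i\frac{(h_i-q_i\eta)^2}{x_i+M\mu_i}\ge\frac{r\|h-\eta q\|_1^2}{3M}\ge\frac{\|h-\eta q\|_1^2}{18}.
\]
This is enough because $\|h\|_1^2\le2\|h-\eta q\|_1^2+2\eta^2$.

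Suppose $M\ge6r$. Since $\|\cdot\|_1\le e\|\cdot\|_s$ on $\R^k$, we have $\|x\|_s>2r$ nearby. The last term of~\eqref{eq:f} then has curvature at least $2\|h\|_s^2\ge2\|h\|_1^2/e^2$. This proves strong convexity.

If $\mu$ is null, the log-sum inequality with $\sigma=\sum_i\mu_i$ gives $H_\mu(x)\ge M(1+\sigma)\log(1+1/\sigma)\ge\ell M$. Hence $f_\mu\ge0=f_\mu(0,0)$.

If $\mu$ is planted with $\mu_I=1$, take $x=(r/4)e_I$ and $z=\sqrt\ell\,r/4$. There $f_\mu=r^2(\frac12\log2-\frac3{16}\ell)\le-\ell r^2/8$. So the minimizer satisfies $M(M-r)\le-r^2/8$, which forces $r/8\le M\le r$. For such $M$ the choice $z=\sqrt\ell M$ is feasible, since $2\sqrt\ell\,r\le1$, and hence it is optimal.
\end{proof}

\subsection{Step 2: The oracle and the decoys}
For $M>0$, differentiation gives $\partial_iH_\mu(x)=a_i+b$, where
\[
a_i=\log\Big(1+\frac{q_i}{\mu_i}\Big),\qquad b=\sum_{i=1}^k\mu_i\log\Big(1+\frac{q_i}{\mu_i}\Big).
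\]
By homogeneity, the same formula gives a subgradient at $x=0$. All our weights will be at least $1/(kB^2)$, so $a_i\in[0,2\log d]$. The $i$-th summand of $b$ lies in $[0,q_i]$, so $b\in[0,1]$.

The objective is $F=288\lambda f_\mu$. On each query the oracle draws independent signs $\xi_0,\dots,\xi_k$ with
\[
\E[\xi_0]=b/\Gamma,\qquad\E[\xi_i]=a_i/\Gamma\quad(i\in[k]).
\]
These means lie in $[0,\frac12]$. The oracle takes a fixed subgradient in $(x,z)$ of the last three terms of~\eqref{eq:f}, with $0$ in the $d$-th coordinate. It adds $r\Gamma(\xi_i+\xi_0)$ to the entry for $x_i$ and multiplies the result by $288\lambda$.

The fixed subgradient has entries of size at most $7\ell+2\log k\le3\log d$. Therefore
\[
\|\hat g\|_\infty\le288\lambda(2r\Gamma+3\log d)\le G,
\]
and each null or planted $\mu$ with such weights defines a $(G,\lambda)$-instance.

We now draw the weights at random. Let $J_1,\dots,J_k\in\{0,\dots,m\}$ be independent labels with $\Pr[J_i=j]=B^{-j}$ for $j\in[m]$. Put $\mu_i=B^{J_i-2}/k$, and let $I\in[k]$ be uniform and independent of the labels. Fix an algorithm and consider three kinds of experiment.
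\begin{itemize}
\item Under $P$, the algorithm interacts with the oracle for these weights.
\item For $j\in[m]$, the law $P_j$ is $P$ conditioned on $J_I=j$.
\item Under $P_*$, the weight $\mu_I$ is replaced by $1$ before the interaction.
\end{itemize}
Under $P$, the expected total weight is at most $(m+1)/B^2$. By Markov's inequality, $\mu$ is null under $P$, and planted under $P_*$, with probability at least $1-(m+1)/B\ge19/20$. The oracle is well defined in the remaining cases too.

\subsection{Step 3: A ladder of stopping times}
Let $q_t$ be the vector $q$ of the $t$-th query. We track the mass given to coordinate $I$ through
\[
p_t=k\,q_{t,I},\qquad S_t=1+\frac1{\Gamma^2}\sum_{t'\le t}p_{t'},\qquad\tau_j=\min\{t\in[T]:S_t>B^{j+1}\}\quad(j\in[n]),
\]
with $\tau_j=T+1$ if there is no such $t$.

The \emph{record before $\tau_j$} consists of $I$, the labels $(J_i)_{i\ne I}$, the random seed of the algorithm, and the signs drawn at times $t<\tau_j$. Since $p_t$ is determined before the $t$-th answer, this record determines $\tau_j$. Let $K(j,j')$ be the relative entropy of its law under $P_*$ with respect to its law under $P_{j'}$.

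\begin{lemma}\label{lem:kl}
For $j\in[n]$ and $j'\in[m]$,
\[
K(j,j')\le\frac5{\Gamma^2}\,\E_*\Big[\sum_{t<\tau_j}\log^2\big(1+p_tB^{2-j'}\big)\Big].
\]
\end{lemma}

\begin{proof}
The two experiments give the same law to $I$, the other labels and the seed. Given the past, they differ at time $t$ only in the means of $\xi_I$ and $\xi_0$. Let $a=\log(1+p_tB^{2-j'})$ be the value of $a_I$ under $P_{j'}$. Its value under $P_*$ is $\log(1+q_{t,I})\in[0,a]$. The two values of $b$ differ by at most $q_{t,I}\le a/\log2$. By (K2), the step contributes at most $\frac43(1+1/\log^22)a^2/\Gamma^2\le5a^2/\Gamma^2$. Now apply the chain rule.
\end{proof}

The next lemma is the core of the proof. Each rung of the ladder requires $\Omega(\ell)$ units of information, while all rungs together receive only $O(\ell^2/\Gamma^2)$ per query on average.

\begin{lemma}[Ladder lemma]\label{lem:ladder}
$P_*[\tau_n\le T]<1/10$.
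\end{lemma}

\begin{proof}
Suppose not. Then $P_*[\tau_j\le T]\ge1/10$ for every $j\in[n]$.

Under $P$, the index $I$ is independent of the queries, so $\E[p_t]=1$. Since $P_j$ conditions on an event of probability $B^{-j}$, we get $\E_j[p_t]\le B^j$. Markov's inequality gives
\[
P_j[\tau_j\le T]\le\frac{1+\theta B^j}{B^{j+1}}\le\frac{1+\theta}B\le B^{-1/2}.
\]
By (K1), $K(j,j)\ge\ell/20-\log2\ge\ell/40$, and hence
\begin{equation}\label{eq:needed}
\sum_{j=1}^nK(j,j)\ge\frac{n\ell}{40}.
\end{equation}

We next bound the same sum from above. Fix $t<\tau_n$, let $\rho_t=p_t/S_t$, and let $j_0$ be the least $j$ with $t<\tau_j$. Then $S_t\le B^{j_0+1}$, so $p_tB^{2-j}\le\rho_tB^{3-i}$ for $j=j_0+i$.

The function $\chi(v)=\min\{v,\log^2(e+v)\}$ dominates $\log^2(1+v)$ on $v\ge0$. It is increasing and concave with $\chi(0)=0$, so $\chi(\alpha v)\le(1+\alpha)\chi(v)$ for all $\alpha\ge0$. Therefore
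\[
\sum_{j:\,t<\tau_j}\log^2\big(1+p_tB^{2-j}\big)\le\Big(1+\frac{\rho_t}B\Big)\sum_{i\ge0}\chi(B^{4-i})\le102\,\ell^2\Big(1+\frac{\rho_t}B\Big).
\]
In the last step, each of the first four terms is at most $25\ell^2$ and the others sum to at most $2$. Moreover,
\[
\frac1{\Gamma^2}\sum_{t<\tau_n}\rho_t=\sum_{t<\tau_n}\frac{S_t-S_{t-1}}{S_t}\le\log S_{\tau_n-1}\le(n+1)\ell\le B .
\]
Lemma~\ref{lem:kl} now gives $\sum_jK(j,j)\le510\,\ell^2(\theta+1)$. Together with~\eqref{eq:needed}, this yields $\theta+1\ge n/(20400\,\ell)$. That contradicts $\theta\le n/(10^5\ell)$, because $n/\ell\to\infty$ as $d\to\infty$.
\end{proof}

\subsection{Step 4: Removing the stopping time}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Before $\tau_n$, the planted coordinate looks like a decoy with label $m$. Indeed, Lemma~\ref{lem:kl} and $\log^2(1+v)\le v$ give
\[
K(n,m)\le5B^{2-m}\,\E_*[S_{\tau_n-1}]\le5/B .
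\]
On the event $\tau_n>T$, the record before $\tau_n$ determines the output. By Lemma~\ref{lem:ladder} and Pinsker's inequality, the laws of the output under $P_*$ and $P_m$ are within $1/10+\sqrt{5/(2B)}$ in total variation.

Next, one extra decoy goes unnoticed. Let $N_m$ be the number of labels equal to $m$. The label vector under $P_m$ has density $N_m/(kB^{-m})$ with respect to its law under $P$. This density has variance at most $B^m/k\le k^{-1/2}$, so the two laws are within $k^{-1/4}$. Altogether, the laws of the output under $P_*$ and $P$ are within $1/5$.

Let $E$ be the event that the $z$-coordinate of the output is at least $\sqrt\ell\,r/16$. Then $P[E]+P_*[E^c]\ge4/5$. Hence one of
\[
P[E\text{ and }\mu\text{ is null}],\qquad P_*[E^c\text{ and }\mu\text{ is planted}]
\]
is at least $2/5-1/20\ge1/4$. By Lemma~\ref{lem:objective}, both events imply $X_T\ge\ell r^2/256$. So some fixed null or planted $\mu$ has $\Pr[X_T\ge\ell r^2/256]\ge1/4$. The theorem follows from~\eqref{eq:params} and $n=\Theta(\log d/\log\log d)$.
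\end{proof}

\section{The Upper Bound}\label{sec:upper}
In this section $L=\log(ed)$, and $w(i)$ denotes the $i$-th coordinate of $w$.

\paragraph{Section structure.} Step 1 shows that nearly optimal points cannot be spread over disjoint sets of coordinates. Step 2 shows that a martingale with large variation must be spread in this way. Step 3 applies both facts to the posterior mean of the minimizer.

\subsection{Step 1: Nearly optimal points overlap}\label{sec:spread}

\begin{lemma}\label{lem:spread}
Let $F$ be $\lambda$-strongly convex on $\cW$ with respect to $\|\cdot\|_1$. Let $p\ge2$ be a power of two, let $w_1,\dots,w_p\in\cW$ have mean $\bar w$, and put $R=\frac1p\sum_{i=1}^d\max_{a}|w_a(i)-\bar w(i)|$. Then
\[
\frac1p\sum_{a=1}^pF(w_a)-F(\bar w)\ge\frac\lambda2R^2\log_2p .
\]
\end{lemma}

\begin{proof}
Let $A_0=[p]$. To obtain $A_{j+1}$, draw a uniformly random perfect matching of $A_j$ and keep one member of each pair by a fair coin. Let $y_j$ be the mean of $(w_a)_{a\in A_j}$. Given $A_j$, the means of the kept and discarded halves have the same law and have midpoint $y_j$. So strong convexity gives
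\[
\E F(y_{j+1})\ge\E F(y_j)+\frac\lambda2\E\|y_{j+1}-y_j\|_1^2 .
\]
There are $\log_2p$ steps, and the last $y_j$ is uniform on $w_1,\dots,w_p$. It thus suffices to show $\E\|y_{j+1}-y_j\|_1\ge R$.

We have $y_{j+1}-y_j=|A_j|^{-1}\sum\pm(w_a-w_{a'})$, where the sum is over matched pairs and the signs are independent. The expected absolute value of a real sum with independent fair signs is at least the absolute value of any one term. Fix a coordinate $i$, and let $a$ maximize $|w_a(i)-\bar w(i)|$. With probability $|A_j|/p$ we have $a\in A_j$, and then its partner $a'$ is uniform on $[p]\setminus\{a\}$. By Jensen's inequality, $\E|w_a(i)-w_{a'}(i)|\ge|w_a(i)-\bar w(i)|$. Hence $\E|y_{j+1}(i)-y_j(i)|\ge|w_a(i)-\bar w(i)|/p$. Sum over $i$.
\end{proof}

For example, take $p=2^{\lfloor\log_2d\rfloor}$ distinct vertices of $\Delta_d$. Then $R\ge1/2$, and the left side is at most $2G$ if $F$ is $G$-Lipschitz. This gives the necessary condition $G\ge\lambda\lfloor\log_2d\rfloor/16$ from the introduction.

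\subsection{Step 2: The variation of a martingale}

\begin{lemma}\label{lem:variation}
Let $Y_0=0,Y_1,\dots,Y_N$ be a bounded martingale in $\R^d$ with $\E\|Y_N\|_1^2\le\rho^2$, where $\rho>0$. Let $0=t_0<\dots<t_K=N$ be deterministic times with $t_{b+1}-t_b\le u$, and put $D=\E\sum_i\max_b|Y_{t_b}(i)|$. Then
\[
\sum_{t<N}\E\|Y_{t+1}-Y_t\|_1\le\big(2K+4\sqrt L\big)\sqrt{u\rho(\rho+D)} .
\]
\end{lemma}

\begin{proof}
Let $\beta=\rho/d$. For a coordinate $i$, write $y_t=Y_t(i)$ and $\Delta_t=y_{t+1}-y_t$, and set
\[
h_b=\max\{\beta,|y_{t_0}|,\dots,|y_{t_b}|\},\qquad v_t=\max\{|y_t|,|y_{t+1}|\}.
\]
Then $\sum_i\E[h_K]\le\rho+D$, and $\sum_i\E|y_t|\le\rho$ for every $t$. For $t_b\le t<t_{b+1}$, call the pair $(i,t)$ \emph{old} if $v_t\le2h_b$, and \emph{new} otherwise. Below, $b$ always denotes the block containing $t$.

\emph{Old pairs.} Let $\psi(y)=y^2/h_b$ for $|y|\le2h_b$, and $\psi(y)=4|y|-4h_b$ otherwise. This convex differentiable function is known at time $t_b$ and satisfies $0\le\psi(y)\le4|y|$. The remainder $\psi(y_{t+1})-\psi(y_t)-\psi'(y_t)\Delta_t$ is nonnegative, and it equals $\Delta_t^2/h_b$ for an old pair. The linear term has mean zero. Telescoping within each block gives
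\[
\sum_{i,t}\E\big[\Delta_t^2/h_b\,;\,\text{old}\big]\le4K\rho .
\]
Also $\sum_{i,t}\E[h_b]\le Ku(\rho+D)$. By Cauchy--Schwarz, old pairs contribute at most $2K\sqrt{u\rho(\rho+D)}$.

\emph{New pairs.} Let $\varphi(y)=(|y|+\beta)\log(1+|y|/\beta)-|y|$. Then $\varphi(0)=0$, $\varphi''(y)=1/(|y|+\beta)$ and $\varphi(y)\le|y|\log(1+|y|/\beta)$. Telescoping in the same way over all times gives
\[
\sum_{i,t}\E\frac{\Delta_t^2}{v_t+\beta}\le2\sum_i\E\varphi(y_N)\le2\,\E\Big[\|Y_N\|_1\Big(\log d+\frac{\|Y_N\|_1}\rho\Big)\Big]\le2\rho L .
\]
For a new pair,
\[
v_t+\beta\le3(v_t-h_b)\le3(|y_t|-h_b)_++3(|y_{t+1}|-h_b)_+ .
\]
By conditional Jensen, each positive part has expectation at most $\E(|y_{t_{b+1}}|-h_b)_+=\E[h_{b+1}-h_b]$. Thus $\sum_{i,t}\E[v_t+\beta\,;\,\text{new}]\le6u(\rho+D)$. By Cauchy--Schwarz, new pairs contribute at most $\sqrt{12Lu\rho(\rho+D)}$.
\end{proof}

\subsection{Step 3: Improvement analysis for the posterior mean}
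Let $p$ be the least power of two with $p\ge\max\{4,\sqrt L\}$, so that $p\le4\sqrt L$. Put
\[
n=p-2,\qquad\kappa=\frac L{\sqrt{\log_2p}}=O\Big(\frac{\log d}{\sqrt{\log\log d}}\Big).
\]
Note that $p\le2n$ and $n\le8\kappa$.

Fix a target accuracy $\epsilon_*>0$ and a finite net $\mathcal N\subset\cW$ of $\ell_1$ radius $\epsilon_*/(4G)$. An algorithm can round each oracle answer to $\{-G,G\}^d$ at random without changing its mean. So we may assume that all answers lie in this set.

Suppose first that the instance is drawn from a known prior with finite support. Let $x_t\in\cW$ be the conditional expectation of $w^*$ given the first $t$ answers. Query number $t+1$ is made at the point $\tilde x_t\in\mathcal N$ nearest to $x_t$. Put $a_t=\E[F(x_t)-F(w^*)]$. The subgradient inequality at $\tilde x_t$ and the tower property give
\begin{equation}\label{eq:gap}
a_t\le\E\langle\hat g_{t+1},x_t-w^*\rangle+\frac{\epsilon_*}2
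=\E\langle\hat g_{t+1},x_t-x_{t+1}\rangle+\frac{\epsilon_*}2
\le G\,\E\|x_{t+1}-x_t\|_1+\frac{\epsilon_*}2 .
\end{equation}

\begin{lemma}[Improvement]\label{lem:halving}
Let $\epsilon\ge\epsilon_*$, and let $s\ge1$ be an integer. Suppose that $a_{t_0}\le2\epsilon$ and that $a_t>\epsilon$ for all $t_0<t\le t_0+ns$. Then $ns\le3\cdot10^4\,\kappa G^2/(\lambda\epsilon)$.
\end{lemma}

\begin{proof}
Let $\bar a>\epsilon$ be the average of $a_t$ over $t_0<t\le t_0+ns$. Split these times into $n$ consecutive blocks of length $s$, and let $t_b$ minimize $a_t$ in block $b$. Consider the martingale
\[
x_{t_0},\ x_{t_0+1},\ \dots,\ x_{t_0+ns+1},\ w^*
\]
with the $p$ checkpoints $x_{t_0},x_{t_1},\dots,x_{t_n},w^*$. Consecutive checkpoints are at most $2s$ steps apart. The average of their expected optimality gaps is at most $(2\bar a+n\bar a)/p=\bar a$.

We apply Lemma~\ref{lem:variation} to this martingale minus $x_{t_0}$. Since $\E\|w^*-x_{t_0}\|_1^2\le2a_{t_0}/\lambda$, we may take $\rho^2=4\bar a/\lambda$. Lemma~\ref{lem:spread}, applied to each realization of $F$ and the checkpoints, gives $\E[R^2]\le2\bar a/(\lambda\log_2p)$. The triangle inequality gives $D\le2p\,\E[R]$, and so
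\[
\rho+D\le\frac{3p\rho}{\sqrt{\log_2p}} .
\]
By~\eqref{eq:gap}, $a_t\le2G\,\E\|x_{t+1}-x_t\|_1$ whenever $a_t>\epsilon_*$. Using $K=p-1\le4\sqrt L$ and $u=2s$, we obtain
\[
ns\,\bar a\le2G\cdot12\sqrt L\cdot\sqrt{\frac{6sp\rho^2}{\sqrt{\log_2p}}}\le24G\sqrt{\frac{48\,ns\,\kappa\,\bar a}\lambda}.
\]
Hence $ns\,\epsilon\le ns\,\bar a\le24^2\cdot48\,\kappa G^2/\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon_j=2^{-j}G^2/\lambda$. Let $J\ge1$ be the largest integer with $10^5\kappa2^J\le T$, or $J=1$ if there is none. Take $\epsilon_*=\epsilon_J$. Then $\epsilon_*\le2\cdot10^5\kappa G^2/(\lambda T)$, and the net $\mathcal N$ does not depend on the prior.

By~\eqref{eq:trivial}, $a_0\le\epsilon_1$. For $2\le j\le J$, Lemma~\ref{lem:halving} shows that a time with $a_t\le\epsilon_{j-1}$ is followed within $3\cdot10^4\kappa2^j+n$ steps by a time with $a_t\le\epsilon_j$. These waiting times sum to at most $T$. So $a_t\le\epsilon_*$ for some $t\le T$ that depends only on the prior. The output $\tilde x_t$ has expected gap at most $2\epsilon_*$ under that prior.

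It remains to remove the prior. Let $\mathcal A$ be the finite set of deterministic $T$-query algorithms with queries and output in $\mathcal N$ and answers in $\{-G,G\}^d$. Each instance defines a vector in $\R^{\mathcal A}$, which lists the expected gaps of these algorithms. We have shown that every convex combination of such vectors has an entry at most $2\epsilon_*$. Their convex hull is therefore disjoint from the open convex set $(2\epsilon_*,\infty)^{\mathcal A}$. A separating hyperplane has a nonzero, nonnegative normal vector. After normalization, this vector is a distribution on $\mathcal A$ with expected gap at most $2\epsilon_*$ on every instance.
\end{proof}

\subsection{Comparison with previous analysis}
The analysis of restarted mirror descent in~\cite{JN14} uses strong convexity only to convert an optimality gap into a distance from $w^*$. It then pays for the whole $\ell_1$ ball of that radius, which costs $\log d$. Lemma~\ref{lem:spread} also uses strong convexity \emph{between the iterates}, and this is the source of the saving.

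The same effect limits our lower bound. The decoys have about $\log d/\log\log d$ scales, and they share a bounded total weight. Each scale therefore gets at most an inverse polylogarithmic share, and the resulting signals have size about $\log\log d$. It would be interesting to find the exact power of $\log\log d$, which lies between $1/2$ and $1$, and an efficient algorithm whose dimension factor is $o(\log d)$.

\appendix
\section{Details on the Puzzle about Known Curvature}\label{app:puzzle}
Let $\xi_1,\dots,\xi_T$ be the noise vectors in Section~\ref{sec:puzzle}, and let $\bar\xi$ be their average. The output $\hat w$ minimizes $F+\langle\bar\xi,\cdot\rangle$, so $F(\hat w)-F(w^*)\le\langle\bar\xi,w^*-\hat w\rangle$.

Let $\hat w^{(t)}$ be the minimizer obtained when $\xi_t$ is replaced by $0$. It is independent of $\xi_t$, and strong convexity gives $\|\hat w-\hat w^{(t)}\|_1\le\|\xi_t\|_\infty/(\lambda T)$. Since $\xi_t$ is centered,
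\[
\E\langle\xi_t,w^*-\hat w\rangle=\E\langle\xi_t,\hat w^{(t)}-\hat w\rangle\le\frac{G^2}{\lambda T}.
\]
Averaging over $t$ gives $\E[F(\hat w)-F(w^*)]\le G^2/(\lambda T)$.

\end{document}
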